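# Blind Compressed Sensing Over a Union of Subspaces Without Spare Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers learning a dictionary of $L$ blocks, each with $k$ atoms in $\mathbb R^n$, when every one-block-sparse signal is measured at most $k$ times. Almost every dictionary then fits the data exactly. It is shown that, with exactly $k$ Gaussian measurements per signal and sufficiently many signals $N_0$ per block, all blocks can nevertheless be estimated with error $O(n/N_0)$, the square of the usual parametric rate. The signals may be deterministic, and their assignment to blocks is unknown. A matching lower bound holds for every nonadaptive choice of sensing matrices, even when the assignment is revealed. The optimal rate is also determined for every smaller number of measurements. It is $(N_0\log N_0)^{-1/2}$ with $k-1$ measurements and $N_0^{-1/2}$ with fewer. A one-pass algorithm attains the two fast rates from a coarse initial estimate.

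## I. Introduction

Blind compressed sensing (blind CS) [2] asks for a sparsifying dictionary given only compressive measurements of the signals. Silva, Chen, Eldar, Sapiro and Carin [1] studied the model
$$y_i=A_ix_i,\qquad x_i=D[\ell_i]\,s_i,\qquad i=1,\dots,N.$$
Each signal has its own sensing matrix $A_i\in\mathbb R^{m\times n}$ and uses one of $L$ unknown blocks $D[\ell]\in\mathbb R^{n\times k}$. They estimate the dictionary by minimizing
$$\sum_{i}\min_{\ell,s}\|y_i-A_iD[\ell]s\|^2. \tag{1}$$
The per-signal requirement in their convergence result is $m\ge k$.

The boundary case $m=k$ is peculiar. For any fixed dictionary and Gaussian $A_i$, every matrix $A_iD[\ell]$ is invertible almost surely. Every block then explains every signal, and (1) vanishes. The measurements are used up by the coefficients, and none is left to check the dictionary. We ask how much can still be learned in this situation.

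Uniqueness results for blind CS and related problems work with $m>k$ [3], [4]. For unions of subspaces with missing data, $k+1$ entries per signal suffice generically [3]. A different line of work estimates a covariance matrix, and hence a single subspace, from as little as one measurement per signal. Its error is of order $N^{-1/2}$, which is optimal for the covariance [5]. This suggests two regimes: exact recovery for $m>k$ and the rate $N^{-1/2}$ for $m\le k$.

We show that the range $m\le k$ in fact contains three regimes, listed in Table I.

**Table I.** Optimal dictionary error when each block carries a fixed share of the signals.

| Measurements per signal | Order of the error | Upper bound | Lower bound |
|---|---|---|---|
| $m=k$ | $N^{-1}$ | Theorem 1 | Theorem 2 |
| $m=k-1\ge1$ | $(N\log N)^{-1/2}$ | Proposition 2 | Theorem 2 |
| $1\le m\le k-2$ | $N^{-1/2}$ | Proposition 3 | Theorem 2 |

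The first row is our main result. It is nonasymptotic and has no logarithmic factors. For equally used blocks, and above an explicit sample size, the optimal error is of order $Ln/N$, with constants that do not depend on $n$, $k$ or $L$.

The fast rate comes from ill-conditioning. For any candidate block $V$, a fraction of order $k\varepsilon$ of the square matrices $A_iV$ are singular to accuracy $\varepsilon$. For those signals one combination of the measurements is almost redundant, and it tests $V$ at resolution $\varepsilon$. About $kn$ tests determine a block, which gives $\varepsilon\approx n/N_0$.

The closest earlier result is due to Baby, Das, Nagaraj and Netrapalli [6]. They study the regression model $y=\langle w,a\rangle+\xi\langle f,a\rangle$ with random $\xi$, and obtain squared error $1/N+(n/N)^2$ up to logarithmic factors. For $w=0$ this is our problem with $k=m=L=1$. The use of measurements nearly orthogonal to the unknown vector, and of a shrinking threshold, appears there. Here the block size and the number of blocks are arbitrary, the coefficients need not be random, and the logarithmic gap is closed. The recent preprint [7] concerns information in Gaussian covariance sketches. We have not had access to its statements, and claim no priority for the special case of one block with Gaussian coefficients.

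Section II formulates the problem. Sections III and IV contain the recovery result and its converse. Section V describes the algorithm, Section VI proves its convergence and completes Table I, and Section VII concludes.

## II. Problem formulation

### A. Preliminaries

Throughout, $1\le m\le k\le n/2$ and $q=k(n-k)$. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change from line to line. A $k$-dimensional subspace is identified with an $n\times k$ orthonormal basis, and we write $U_\ell$ for $D[\ell]$.

The indices are partitioned into fixed unknown sets $\omega_\ell$ of sizes $N_\ell$, and
$$y_i=A_ix_i,\qquad x_i=U_\ell s_i+\eta_i\qquad(i\in\omega_\ell),$$
where $\eta_i$ is a model residual. The pairs $(s_i,\eta_i)$ are independent across $i$ and may be deterministic. Except in Section IV, the $A_i$ have i.i.d. $N(0,1)$ entries, independent of the signals.

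**Definition 1 (Distance between blocks).** Let
$$d(U,V)=k^{-1/2}\|(I-VV^T)U\|_F .$$
This is the root mean square sine of the principal angles. It is a metric bounded by one, and it ignores changes of basis within a block.

The next conditions are quantitative counterparts of those in [1].

**Definition 2 (Recovery conditions at resolution $\varepsilon$).**

- **Separation:** $d(U_\ell,U_j)\ge\Delta$ for $\ell\ne j$, where $0<\Delta\le1$. The blocks may intersect.
- **Richness:** $N_\ell\ge N_0$ for all $\ell$.
- **Non-degeneracy:** There is $\kappa\ge1$ with the following property. If $s$ is the coefficient vector of a signal drawn uniformly from any one $\omega_\ell$, then for every unit vector $w$ and every $t\ge\varepsilon$,
$$\mathbb E\langle w,s\rangle^2\le 1/k,\qquad \mathbb P\big(|\langle w,s\rangle|\le t/\sqrt k\big)\le\kappa t .$$

The first inequality fixes the scale. The second says that the signals do not crowd near a hyperplane of their block. Coefficients drawn from $N(0,I/k)$ satisfy both with $\kappa=1$ at every resolution.

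We use three known facts.

**(F1)** The set of $k$-dimensional subspaces has covering number between $(c/r)^q$ and $(C/r)^q$ at radius $r\le1$ [8]. By homogeneity, a ball of radius $r\le1$ has invariant probability between $(r/C_0)^q$ and $(C_0r)^q$, with $C_0$ universal. Hence an $\varepsilon$-separated set has at most $(Cr/\varepsilon)^q$ points in a ball of radius $r\ge\varepsilon$.

**(F2)** If $Q$ is a $j\times k$ standard Gaussian matrix with $j\le k$, and $u$ is a fixed unit vector, then $1/(u^T(QQ^T)^{-1}u)\sim\chi^2_{k-j+1}$ [9]. In particular, $\mathbb E\operatorname{tr}(QQ^T)^{-1}=j/(k-j-1)$ for $j\le k-2$.

**(F3)** Let $\sigma$ be the least singular value of an $m\times k$ standard Gaussian matrix. If $m=k$, then $\mathbb P(\sigma\le t)\le\sqrt k\,t$. If $m=k-1$, then $\mathbb P(\sigma>t)=e^{-mt^2/2}$ [10].

**Lemma 1.** *If $m=k$ and $\sqrt k\,t\le1$, then $\mathbb P(\sigma\le t)\ge\sqrt k\,t/6$.*

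*Proof.* Let $Q$ consist of the first $k-1$ rows. Write the last row as $a^TQ$ plus a component orthogonal to those rows. That component has length $|g|$, where $g\sim N(0,1)$ is independent of $a$. Testing with the vector $(-a,1)$ gives $\sigma^2\le g^2\beta$, where $\beta=1/(1+\|a\|^2)$.

Given $Q$, we have $a\sim N(0,(QQ^T)^{-1})$. By (F2), $\|a\|^2$ is distributed as a ratio $\chi^2_{k-1}/\chi^2_2$ of independent variables. Thus $\mathbb E\beta=2/(k+1)$ and $\mathbb P(\beta\le4/k)\ge1/2$. Finally, $\mathbb P(|g|\le\sqrt k\,t/2)\ge\sqrt k\,t/3$. ∎

**Lemma 2.** *Let $s$ be as in Definition 2 for block $\ell$. Let $r=d(U_\ell,V)>0$ and $\rho=\operatorname{dist}(U_\ell s,V)$. For $t,h\ge\varepsilon$,*
$$\mathbb P(\rho\le tr)\le3\kappa t,\qquad \mathbb E\min(1,h/\rho)\le10(\kappa h/r)^{3/4}. \tag{2}$$

*Proof.* Diagonalize $\rho^2=\sum_j\lambda_j\langle w_j,s\rangle^2$, where $\lambda_j\ge0$ and $\sum_j\lambda_j=kr^2$. If $\rho\le tr$, the indices with $\langle w_j,s\rangle^2\le2t^2/k$ carry at least half of the total weight. Their expected share of the weight is at most $\sqrt2\kappa t$, so Markov's inequality gives the first bound. For the second,
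$$\mathbb E\min(1,h/\rho)\le\int_0^1\min\Big(1,\frac{3\kappa h}{ru}\Big)du\le\int_0^1\Big(\frac{3\kappa h}{ru}\Big)^{3/4}du=4\Big(\frac{3\kappa h}{r}\Big)^{3/4}.\qquad∎$$

### B. Formulation as a counting problem

Fix a candidate block $V$ and a signal $x$. Write $x=Vb+x_\perp$ with $x_\perp$ orthogonal to $V$, and put $\tau=\|x_\perp\|$ and $P=AV$. Then $P$ is standard Gaussian and
$$y=Pb+\tau g, \tag{3}$$
where $g\sim N(0,I_m)$ is independent of $P$. Let $\sigma$ be the least singular value of $P$, with unit singular vectors satisfying $P^T\nu=\sigma v$. Then
$$\nu^Ty=\sigma v^Tb+\tau\,\nu^Tg. \tag{4}$$
When $\sigma$ is small, the unknown coefficients nearly drop out of (4). What remains measures the distance from $x$ to $V$.

**Definition 3 (Confirmation).** A signal *confirms* $V$ if $\sigma\le\sqrt k\,\varepsilon$ and $|\nu^Ty|\le4\varepsilon$. Let $H(V)$ be the number of signals that confirm $V$, and put $p=\mathbb P(\sigma\le\sqrt k\,\varepsilon)$.

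The count $H(V)$ is computable from the data, and $p$ does not depend on $V$.

**Lemma 3.** *For fixed $x$ and $V$,*
$$p\Big(1-\frac{\|x\|^2}{16}-\frac{\tau^2}{16\varepsilon^2}\Big)\le\mathbb P(x\text{ confirms }V)\le p\min\Big(1,\frac{4\varepsilon}{\tau}\Big).$$

*Proof.* Rotation invariance gives $\mathbb E[(v^Tb)^2\mid\sigma]=\|b\|^2/k$. So for $\sigma\le\sqrt k\,\varepsilon$, the conditional second moment of (4) is at most $\varepsilon^2\|x\|^2+\tau^2$. Markov's inequality gives the lower bound. Given $P$, the variable (4) is Gaussian with standard deviation $\tau$, which gives the upper bound. ∎

The estimator is a consensus search in the spirit of [11]. Fix a maximal $\varepsilon$-separated set $\mathcal N$ of subspaces. For $j=1,\dots,L$, let $\widehat U_j$ maximize $H$ over the points of $\mathcal N$ at distance greater than $\Delta/2$ from all earlier choices. If there is no such point, choose $\widehat U_j$ arbitrarily. No signal is ever assigned to a block.

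## III. Recovery result

**Theorem 1 (Dictionary recovery without spare measurements).** *There are universal constants $c,C$ such that the following holds. Suppose that*

*(i) the conditions of Definition 2 hold at resolution $\varepsilon$, and $\|\eta_i\|\le\varepsilon$ for all $i$;*

*(ii) $pN_0\ge128\,q$;*

*(iii) $\varepsilon\le c\,\big(\Delta N_0/(\kappa N)\big)^2$.*

*Then, with probability at least $1-3Le^{-pN_0/32}$, the estimates can be relabeled so that $d(\widehat U_\ell,U_\ell)\le C\kappa^2\varepsilon$ for all $\ell$.*

*In particular, let $m=k$, let (i) hold with $\varepsilon=768\,n/N_0$, and let*
$$N_0\ge Cn\max\Big\{k,\Big(\frac{\kappa N}{\Delta N_0}\Big)^2\Big\}.$$
*Then, with probability at least $1-3Le^{-4kn}$,*
$$\max_\ell d(\widehat U_\ell,U_\ell)\le C\kappa^2\,\frac{n}{N_0}. \tag{5}$$

*Proof of Theorem 1.* Put $\Lambda=pN_0/32$, so that $\Lambda\ge4q$. Put $r_*=C_1\kappa^2\varepsilon$, where $C_1$ is a large universal constant. If $c$ is small enough, (iii) gives $r_*<\Delta/4$. For each fixed $V$, the count $H(V)$ is a sum of independent indicators.

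**Good candidates.** Choose $V_\ell\in\mathcal N$ within $\varepsilon$ of $U_\ell$. For a signal drawn from $\omega_\ell$, condition (i) and the triangle inequality give
$$\mathbb E\|x\|^2\le4,\qquad \mathbb E\operatorname{dist}(x,V_\ell)^2\le4\varepsilon^2 .$$
Lemma 3 yields $\mathbb EH(V_\ell)\ge pN_\ell/2$. By the Chernoff bound, except with probability $Le^{-2\Lambda}$,
$$H(V_\ell)\ge pN_\ell/4\quad\text{for all }\ell. \tag{6}$$

**Bad candidates.** In the notation of Lemmas 2 and 3 we have $\tau\ge\rho-\varepsilon$, so $\min(1,4\varepsilon/\tau)\le\min(1,5\varepsilon/\rho)$. The two lemmas therefore give
$$\mathbb EH(V)\le Cp\sum_jN_j\Big(\frac{\kappa\varepsilon}{d(V,U_j)}\Big)^{3/4}.$$
By (iii), the blocks farther than $\Delta/4$ from $V$ together contribute at most
$$CpN(\kappa/\Delta)\varepsilon^{3/4}\le CpN_0\,\varepsilon^{1/4}.$$
We now apply the tail bound $\mathbb P(H\ge h)\le(e\,\mathbb EH/h)^h$ in two cases.

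First suppose that $r=d(V,U_\ell)$ lies in $(r_*,\Delta/4]$. All other blocks are farther than $\Delta/4$, so $\mathbb EH(V)\le CpN_\ell(\kappa\varepsilon/r)^{1/4}$. Hence
$$\mathbb P\big(H(V)\ge pN_\ell/4\big)\le(C\kappa\varepsilon/r)^{pN_\ell/16}\le(\varepsilon/r)^{\Lambda}. \tag{7}$$
The last step uses $r/\varepsilon>C_1\kappa^2$, which makes $C\kappa\varepsilon/r\le(\varepsilon/r)^{1/2}$.

Next suppose that $V$ is farther than $\Delta/4$ from every block. Then
$$\mathbb P\big(H(V)\ge pN_0/4\big)\le(C\varepsilon)^{pN_0/16}\le\varepsilon^{\Lambda}. \tag{8}$$

We sum (7) over shells, as in the local entropy method of Le Cam and Birgé [12]. Only shells $2^j<r/\varepsilon\le2^{j+1}$ with $2^{j+1}>C_1$ occur. For large $C_1$, (F1) bounds the number of points of $\mathcal N$ in such a shell by $2^{2jq}$. For each $\ell$, the total probability is thus at most
$$\sum_{j\ge4}2^{2jq-j\Lambda}\le\sum_{j\ge4}2^{-j\Lambda/2}\le e^{-\Lambda}.$$
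Similarly $|\mathcal N|\le\varepsilon^{-2q}$, so the events in (8) have total probability at most $\varepsilon^{\Lambda/2}\le e^{-\Lambda}$. With probability at least $1-3Le^{-\Lambda}$, therefore, (6) holds and none of the events in (7) and (8) occurs.

**The search.** Assume inductively that the earlier choices lie within $r_*$ of distinct blocks, and call those blocks found. For every unfound block $\ell$, the point $V_\ell$ is eligible, since $\Delta-\varepsilon-r_*>\Delta/2$. The next choice $V$ thus satisfies $H(V)\ge pN_\ell/4$ for every unfound $\ell$.

Since the event in (8) does not occur, $V$ is within $\Delta/4$ of some block. Eligibility forces that block to be unfound. Since the event in (7) does not occur, $V$ is within $r_*$ of it. This completes the induction.

Finally, let $m=k$ and $\varepsilon=768\,n/N_0$. The bound on $N_0$ gives (iii) and $k\varepsilon\le1$. Lemma 1 then gives $p\ge k\varepsilon/6$, so $pN_0\ge128\,kn$. This proves (5). ∎

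For equally used blocks, the error is $O(\kappa^2Ln/N)$ once each block has $Cn\max\{k,\kappa^2L^2/\Delta^2\}$ signals. No logarithm appears because distant candidates, although more numerous, are confirmed correspondingly less often.

The signals can be reconstructed as well. Compute $\widehat s_j=(A\widehat U_j)^{-1}y$ for every block, choose the $j$ with the shortest $\widehat s_j$, and output $\widehat x=\widehat U_j\widehat s_j$.

**Proposition 1 (Signal recovery from $k$ measurements).** *Let $m=k$. Fix the $\widehat U_j$ and a unit vector $x$, and let $A$ be an independent Gaussian matrix. Put $\tau_j=\operatorname{dist}(x,\widehat U_j)$. Suppose that $\tau_j\ge\theta$ for $j\ne\ell$, and that $t\ge2$ satisfies $t\tau_\ell\le\theta/3$. Then block $\ell$ is chosen and $\|\widehat x-x\|\le t\tau_\ell$, with probability at least*
$$1-\frac{\sqrt k}{t}-(L-1)\Big(1+\frac\theta2\Big)^{-(k-1)/2}.$$

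*Proof of Proposition 1.* In (3), the kernel of the Gaussian matrix $[P\ \ g]$ is a uniformly random line. Hence $P^{-1}g$ has the law of $h/h_0$, where $(h_0,h)$ is standard Gaussian in $\mathbb R^{k+1}$. Each $\widehat s_j$ is thus distributed as $b+\tau h/h_0$, with $\tau=\tau_j$ and $\|b\|^2+\tau^2=1$.

For block $\ell$, the reconstruction error is $\tau_\ell(1+\|h\|^2/h_0^2)^{1/2}$. It exceeds $t\tau_\ell$ with probability at most $\sqrt{2k/\pi}/\sqrt{t^2-1}\le\sqrt k/t$. Otherwise $\|\widehat s_\ell\|\le1+\theta/3$.

For $j\ne\ell$, rotate $b$ onto the first axis. The event $\|\widehat s_j\|\le1+\theta/3$ implies $\|\widehat s_j\|^2\le1+\tau$, and so
$$\tau\sum_{a=2}^kh_a^2\le h_0^2+\tau(h_0^2-h_1^2)-2\|b\|h_0h_1\le2(h_0^2+h_1^2).$$
This has probability at most $\mathbb E\exp(-\tau\chi^2_{k-1}/4)=(1+\tau/2)^{-(k-1)/2}$. A union bound finishes the proof. ∎

Under (5), a unit signal in block $\ell$ has $\tau_\ell\le C\kappa^2\sqrt k\,n/N_0$. If the smallest angles between blocks are bounded below and $k\gg\log L$, most new signals are therefore recovered with error of order $1/N_0$. The same holds for the training signals if they are split into two halves satisfying the hypotheses of Theorem 1, and each half is decoded with the dictionary learned from the other.

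## IV. Converse result

The lower bounds hold for arbitrary sensing matrices, including the pixel masks used for inpainting in [1].

**Theorem 2 (Lower bounds for every sensing design).** *Let $N_0\ge8kn$, and let $A_1,\dots,A_{N_0}$ be $m\times n$ matrices, fixed or drawn independently of the signals. Let $y_i=A_iUs_i$ with independent $s_i\sim N(0,I/k)$. Define*
$$r=\begin{cases}n/N_0, & m=k,\\[2pt] \sqrt{n\big/\big(kN_0\log(N_0/kn)\big)}, & m=k-1,\\[2pt] \sqrt{n(k-m-1)/(mN_0)}, & m\le k-2.\end{cases}$$
*For every estimator $\widehat U$ there is a block $U$ for which $d(\widehat U,U)\ge cr$ with probability at least $1/2$.*

*Proof of Theorem 2.* Note that $r\le1$. Fix a subspace $\bar V$, and draw $\bar U$ uniformly from the ball of radius $r$ around it. Let $O$ be an independent Haar orthogonal matrix, and set $U=O\bar U$. We reveal $O$ to the estimator.

**Reduction to Gaussian matrices.** Replace $A_i$ by a matrix with $m$ orthonormal rows whose row space contains the original one. Then multiply it on the left by $(G_iG_i^T)^{1/2}$, where $G_i$ is an independent $m\times n$ standard Gaussian matrix. Neither step loses information. By the polar decomposition, each $A_iO$ is now standard Gaussian and independent of $\bar U$. Dependence between different $i$ will not matter.

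**The information bound.** Put $P_i=A_iO\bar V$ and $\lambda=kr^2$, and define
$$S_i=A_iUU^TA_i^T,\qquad T_i=P_iP_i^T+\lambda I .$$
Given $\bar U$, $O$ and the sensing matrices, the $y_i$ are independent with laws $N(0,S_i/k)$. The laws $N(0,T_i/k)$ do not involve $\bar U$. As in [13], the mutual information $\mathcal I$ between $\bar U$ and the observations is at most the mean divergence from this reference:
$$\mathcal I\le\frac12\sum_i\mathbb E\big[\operatorname{tr}(T_i^{-1}S_i)-m+\log\det T_i-\log\det S_i\big].$$
Splitting $\bar U$ into its components along and orthogonal to $\bar V$ gives
$$\mathbb E[S_i\mid P_i,\bar U]=P_i\bar V^T\bar U\bar U^T\bar VP_i^T+k\,d(\bar U,\bar V)^2I\preceq T_i .$$
So the trace has mean at most $m$. Also, $S_i$ has the same law as $P_iP_i^T$. It follows that
$$\mathcal I\le\frac{N_0}2\,\mathbb E\sum_{j=1}^m\log\Big(1+\frac\lambda{\sigma_j^2}\Big), \tag{9}$$
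where $\sigma_1\ge\dots\ge\sigma_m$ are the singular values of an $m\times k$ standard Gaussian matrix.

We claim that $\mathcal I\le4kn$. For $m\le k-2$, (F2) bounds the expectation in (9) by $\lambda m/(k-m-1)=kn/N_0$.

For $m\ge k-1$, compare with the submatrix formed by $k-2$ rows. Interlacing and (F2) show that the terms with $j\le k-2$ contribute at most $k\lambda=(kr)^2$.

If $m=k$, at most two terms remain. By (F3), each has mean at most
$$\sqrt k\int_0^\infty\log(1+\lambda/t^2)\,dt=\pi kr .$$
Since $kr\le1$, the total is at most $8kr=8kn/N_0$.

If $m=k-1$, one term remains. Put $\Gamma=N_0/(kn)\ge8$ and $u=(kr)^2=1/(\Gamma\log\Gamma)$. By (F3), $m\sigma_m^2/2$ is standard exponential, so this term has mean at most
$$\int_0^1\log(1+u/z)\,dz+u\le u\big(3+\log(1/u)\big).$$
The total is at most $u(4+\log(1/u))\le4/\Gamma$. The claim follows in all cases, and hence $\mathcal I\le8q$.

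**Fano's inequality.** If every ball of radius $\rho$ has prior probability at most $\beta$, then any estimate is within $\rho$ of $\bar U$ with probability at most $(\mathcal I+\log2)/\log(1/\beta)$ [14]. Take $\rho=e^{-18}r/C_0^2$. By (F1) we may take $\beta=e^{-18q}$, and the probability is at most $1/2$. Applying this to $O^T\widehat U$ and choosing a worst $U$ proves the theorem. ∎

The same proof applies to a union. Start from any dictionary with separation $\Delta+r$, perturb one block as above, and rotate all blocks by $O$. If the labels and the other blocks are revealed, the other signals carry no further information. Thus (5) is optimal up to a constant for fixed $\kappa$ and $L\le e^{kn}$. Neither knowing the labels nor designing the sensing matrices in advance improves its order.

## V. Algorithm

The search in Theorem 1 takes time exponential in $kn$. For $m\in\{k-1,k\}$ it is needed only at a coarse resolution, after which each block can be refined separately. Like the method of [1], the refinement alternates between coefficients and dictionary. Since the residual in (1) is zero, it descends on the energy of the coefficients instead.

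Let $V$ be the current block and $\varepsilon_t$ the current resolution. Let $\alpha$ be an estimate of the share of signals that use this block, and let $B$ be a cutoff.

### A. Coefficient update

For each signal in a fresh batch, compute $P=AV$, its least singular value $\sigma$, and the shortest interpolating vector $\widehat s=P^+y$. Put
$$\chi=\mathbf 1\{\sqrt k\,\varepsilon_t\le\sigma\le\varepsilon_t^{2/3}\},\qquad F(u)=\min\{1,(2-\|u\|/B)_+\}\,uu^T .$$
The factor $\chi$ keeps the nearly singular systems. Signals from other blocks then tend to have large $\widehat s$, and $F$ discards them.

### B. Dictionary update

Each signal contributes
$$\Psi=\chi\,(I-VV^T)A^T(P^+)^TF(\widehat s).$$
Without the two cutoffs, this is the negative gradient of $\frac12\|\widehat s\|^2$ with respect to the subspace. For a batch of size $n_t$, the step is
$$Z=\frac{k^2}{(m+1)\,\alpha J_t\,n_t}\sum_i\Psi_i,\qquad J_t=\mathbb E\big[\chi\|P^+\|_F^2\big]. \tag{10}$$
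The number $J_t$ depends only on $k$, $m$ and $\varepsilon_t$.

### C. Orthogonality constraint

Since $V^TZ=0$, the matrix $V+Z$ has full column rank. The next block is an orthonormal basis of its range.

> **Algorithm 1 (Refinement of one block).**
>
> **Initialization:** Take a block $V_0$, resolutions $\varepsilon<\varepsilon_0$, and $\gamma=1/(160\kappa^2)$. Put $\varepsilon_t=(1-\gamma)^t\varepsilon_0$, and let $T$ be the first $t$ with $\varepsilon_t\le\varepsilon$.
>
> **For** $t=0,\dots,T-1$:
> - Take $n_t=\lfloor\frac\gamma2(1-\gamma)^{(T-t)/2}N\rfloor$ unused signals.
> - Compute their coefficients under $V_t$, and form $Z$ by (10).
> - Orthonormalize $V_t+Z$ to obtain $V_{t+1}$.

The batch sizes sum to at most $N$. Each signal is used at most once, at a cost of $O(k^2n)$ operations.

## VI. Convergence result

In this section the signals are i.i.d. with zero residuals. A signal uses block $\ell$ with probability $\alpha_\ell>0$. The blocks have separation $\Delta$. Each coefficient law is non-degenerate at every resolution and satisfies $\mathbb E\|s\|^3\le\kappa$. The Gaussian law of Theorem 2 qualifies with $\kappa=3$. Define
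$$f(u)=\begin{cases}u,&m=k,\\ u^2\log(1/u),&m=k-1.\end{cases}$$

**Proposition 2 (Convergence of Algorithm 1).** *Let $m\in\{k-1,k\}$. There are constants $B,c,C$, depending only on $k$ and $\kappa$, such that the following holds. Suppose that*

*(i) $\alpha/2\le\alpha_\ell\le\alpha\le1$;*

*(ii) $V_0$ is independent of the data, and $d(V_0,U_\ell)\le\varepsilon_0\le c(\alpha\Delta)^6$.*

*Then $d(V_T,U_\ell)\le\varepsilon$ with probability at least $1-Cn/(\alpha Nf(\varepsilon))$.*

*Proof of Proposition 2.* Constants in this proof may depend on $k$ and $\kappa$. Fix a round and condition on the earlier batches. Suppose that $V=V_t$ is within $\varepsilon_t$ of $U_\ell$. We first note that, for small $\varepsilon_0$,
$$J_t\ge\mathbb E[\chi\sigma^{-2}]\ge c f(\varepsilon_t)/\varepsilon_t^2,\qquad \mathbb E[\chi\sigma^{-1/4}]\le CJ_t\,\varepsilon_t^{7/6}. \tag{11}$$

For $m=k$, Lemma 1 and (F3) show that $\sigma$ lies in $[\sqrt k\varepsilon_t,12\sqrt k\varepsilon_t]$ with probability at least $k\varepsilon_t$. So the first expectation is at least $c/\varepsilon_t$. By (F3), the second is at most $C\varepsilon_t^{1/2}$.

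For $m=k-1$, the density of $\sigma$ near zero is comparable to $\sigma$. The first expectation is then at least $c\log(1/\varepsilon_t)$, and the second is at most $C\varepsilon_t^{7/6}$. This proves (11).

In the notation of (3), for $\tau>0$ we have
$$A(I-VV^T)=g\,x_\perp^T/\tau+G, \tag{12}$$
where $G$ is centered, independent of $(P,g)$, and satisfies $\mathbb E\|G\|_F^2\le mn$. For $\tau=0$ the first term is omitted. Also, $\widehat s=P^+Pb+\tau P^+g$.

**Signals from block $\ell$.** Put $W=P^+(P^+)^T$. By (12) and Gaussian integration by parts,
$$\mathbb E[\Psi\mid P,x]=\chi\,x_\perp\,\mathbb E[\Phi(\widehat s)\mid P,x]^T,\qquad \Phi_j=\sum_{a,a'}W_{aa'}\,\partial_{a'}F_{aj}.$$
Differentiating $F$ gives, for almost every $u$,
$$\|\Phi(u)-(\operatorname{tr}W)u-Wu\|\le3(\operatorname{tr}W)\|u\|^2/B .$$
Here $\tau\le\sqrt k\,\varepsilon_t\|x\|$. When $\chi=1$ this gives $\tau\le\sigma\|x\|$, and so $\mathbb E[\|\widehat s\|^2\mid P,x]\le(k+1)\|x\|^2$.

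The law of $P$ is invariant under rotations on the right, so
$$\mathbb E[\chi(\operatorname{tr}W)P^+P]=\frac mkJ_tI,\qquad \mathbb E[\chi W]=\frac1kJ_tI .$$
Using $WP^+P=W$, we obtain
$$\Big\|\mathbb E[\Psi\mid x]-\frac{m+1}{k}J_t\,x_\perp b^T\Big\|_F\le CJ_t\,\varepsilon_t\|x\|^3/B,$$
where $C$ does not depend on $B$.

Write $U_\ell$ as the range of $V+E$ with $V^TE=0$, so that $x_\perp=Eb$. Fix $B$ large. The signals of block $\ell$ then contribute $E\Sigma$ to $\mathbb EZ$, up to an error of norm at most $\gamma\varepsilon_t$, where
$$\Sigma=(\alpha_\ell/\alpha)\,k\,\mathbb E[bb^T\mid\text{block }\ell].$$
Non-degeneracy with $t=1/(2\kappa)$ gives $\mathbb Ess^T\succeq I/(8\kappa^2k)$. Moreover $b=V^TU_\ell s$, and the squared singular values of $V^TU_\ell$ are at least $1-k\varepsilon_t^2\ge1/2$. Hence
$$5\gamma I\preceq\Sigma\preceq I. \tag{13}$$

**Signals from other blocks.** For any signal, $F(\widehat s)\ne0$ implies $|\nu^Ty|\le2B\sigma$. By (4), this confines $\nu^Tg$ to an interval of length $4B\sigma/\tau$. Since $F$ is bounded, (12) gives
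$$\|\mathbb E[\Psi\mid P,x]\|_F\le\frac{C\chi}{\sigma}\min\Big(1,\frac\sigma\tau\Big),\qquad \mathbb E[\|\Psi\|_F^2\mid P,x]\le\frac{Cn\chi}{\sigma^2}\min\Big(1,\frac\sigma\tau\Big). \tag{14}$$
Every other block is at distance at least $\Delta/2$ from $V$. By Lemma 2, the mean of $\min(1,\sigma/\tau)$ over its signals is at most $C(\sigma/\Delta)^{3/4}$. By (11) and (ii), these blocks together contribute to $\mathbb EZ$ a matrix of norm at most
$$C\varepsilon_t^{7/6}/(\alpha\Delta)\le\gamma\varepsilon_t .$$

**Fluctuations.** Applying (14) to all blocks gives
$$\mathbb E\|\Psi\|_F^2\le CnJ_t\big(\alpha+\varepsilon_t^{1/2}/\Delta\big)\le Cn\alpha J_t .$$
By Chebyshev's inequality and (11), $\|Z-\mathbb EZ\|_F\le\gamma\varepsilon_t$ except with probability $Cn/(\alpha n_tf(\varepsilon_t))$.

**Contraction.** The singular values of $E$ are the tangents of the principal angles. So $\|E\|_F\le(1+\gamma)\sqrt k\,\varepsilon_t$ for small $\varepsilon_0$. Each vector $(V+E)b$ is within $\|(E-Z)b\|$ of the range of $V+Z$. Outside the exceptional event, (13) therefore gives
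$$\sqrt k\,d(V_{t+1},U_\ell)\le\|E-Z\|_F\le(1-5\gamma)\|E\|_F+3\gamma\varepsilon_t\le\sqrt k\,\varepsilon_{t+1}.$$

It remains to add the failure probabilities. We may assume that $Nf(\varepsilon)$ exceeds a large constant, since otherwise the statement is vacuous. Then every $n_t\ge1$, and rounding costs at most a factor of two. Since $f(u)/u$ is nondecreasing for small $u$ and $\varepsilon_T\ge\varepsilon/2$,
$$n_tf(\varepsilon_t)\ge c\,(1-\gamma)^{-(T-t)/2}Nf(\varepsilon).$$
The failure probabilities are thus bounded by a geometric series with sum at most $Cn/(\alpha Nf(\varepsilon))$. ∎

At any fixed confidence level, Proposition 2 gives error of order $n/(\alpha N)$ for $m=k$, and of order $\sqrt{n/(\alpha N\log(\alpha N/n))}$ for $m=k-1$. Both match Theorem 2 up to factors depending on $k$ and $\kappa$.

Theorem 1 holds for every $m\le k$. Applied conditionally on the labels, it supplies $V_0$ from a separate sample whose size does not depend on the target accuracy. This establishes the second row of Table I.

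The last row follows by combining generalized principal component analysis [15] with the standard Hermite estimator of moments.

**Proposition 3 (Fewer measurements).** *Let $m\ge1$, and suppose in addition that $\mathbb E\|s\|^{4L}$ is bounded. There is an estimator with $\max_\ell d(\widehat U_\ell,U_\ell)=O_{\mathbb P}(N^{-1/2})$ after relabeling. The constants depend only on $n$, $L$, $\kappa$, $\Delta$, $\min_\ell\alpha_\ell$ and the moment bound.*

*Proof of Proposition 3.* Constants may depend on the listed quantities. Let $a$ be the first row of $A$, and let $\mathcal H(a)$ be the Hermite tensor of order $2L$. Then $\mathbb E[(a^Tx)^{2L}\mathcal H(a)\mid x]=(2L)!\,x^{\otimes2L}$. Averaging gives an estimate $\widehat M$ of $M=\mathbb E[x^{\otimes L}(x^{\otimes L})^T]$ whose error $\zeta=\|\widehat M-M\|_F$ satisfies $\mathbb E\zeta^2\le C/N$.

Choose $V_1,\dots,V_L$ to minimize $\|K\widehat M\|_F$, where $K=\bigotimes_j(I-V_jV_j^T)$. The projector $K^*$ formed from the true blocks satisfies $K^*M=0$. Hence $\|KM\|_F\le2\zeta$.

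Apply the first bound in (2) with $t=1/(6\kappa L)$ and take a union bound. For any subspaces $Y_j$ and a fresh signal $x$, this gives
$$\mathbb E\Big[\prod_{j=1}^L\operatorname{dist}(x,Y_j)^2\,\Big|\,\text{block }\ell\Big]\ge c\prod_{j=1}^Ld(U_\ell,Y_j)^2. \tag{15}$$
Now $\mathbb E\prod_j\operatorname{dist}(x,V_j)^2=\operatorname{tr}(KM)\le C\zeta$. By (15), every $U_\ell$ is within $C\zeta^{1/(2L)}$ of some $V_j$. For small $\zeta$, separation makes this correspondence a bijection, and we relabel accordingly.

Put $d_1=d(U_1,V_1)$. Let $K'$ be $K^*$ with its first factor replaced by $(I-V_1V_1^T)U_1U_1^T$. Then $\|K'\|_F\le Cd_1$, and $K'x^{\otimes L}=0$ for signals from the other blocks. For $x$ in block 1, as $\zeta\to0$,
$$\langle K'x^{\otimes L},Kx^{\otimes L}\rangle=\operatorname{dist}(x,V_1)^2\Big(\prod_{j\ge2}\operatorname{dist}(x,U_j)^2+o(1)\|x\|^{2L-2}\Big).$$
Take expectations and apply (15) to $(V_1,U_2,\dots,U_L)$. For small $\zeta$,
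$$c\,d_1^2\le\operatorname{tr}(K'^TKM)\le Cd_1\zeta .$$
Thus $d_1\le C\zeta$. The same argument applies to every block. ∎

## VII. Conclusion

We have determined how accurately a union of $k$-dimensional subspaces can be learned when no signal has more than $k$ measurements. At $m=k$, the least-squares objective of blind CS carries no information and exact recovery is impossible. The dictionary is nevertheless learnable with error of order $n/N_0$, and this order is optimal over all nonadaptive sensing designs. With one measurement fewer, only a logarithmic gain over the parametric rate remains, and with two fewer it disappears.

Two questions are left open. The refinement is efficient, but our initialization is an exhaustive search, and a method polynomial in $n$, $k$ and $L$ would be desirable. The fast rates also rely on the occurrence of nearly singular matrices $A_iV$. Gaussian sensing provides these, while a finite pool of inpainting masks need not, and it remains to characterize the sensing ensembles that attain the rates in Table I.
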